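# Fading Futures: A Sharp Discount Threshold for Intrinsic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Intrinsic Optimization rewards an agent for the mutual information between each action and a future outcome, and leaves the choice of outcome open. Once the outcome reaches past the next transition, later decisions shape the channels of earlier ones. We ask which outcomes can still be optimized. We assign to each outcome a persistence $\kappa$, which measures how much of its information survives one step of delay. For outcomes that depend continuously on the future, the objective is concave in the trajectory law of every MDP exactly when $\kappa$ is at most the discount $\gamma$. In that case a hindsight version of policy iteration approaches the global optimum. For a randomly delayed observation the threshold is also computational. There is a polynomial-time approximation scheme if the delay is geometric with ratio at most $\gamma$, and approximation is NP-hard for every other delay law. Memory is essential: over stationary policies, every nonzero delay is NP-hard.

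## 1 Introduction

Many intrinsic rewards measure how much the future reveals about the present action. Generative Intrinsic Optimization (GIO), proposed by Ma [1], adds $I(\mathcal F;a\mid s)$ to the reward and lets $\mathcal F$ be a state, a return, a trajectory segment or a compressed code. When $\mathcal F$ is the next state, the environment fixes the channel from $a$ to $\mathcal F$, and dynamic programming finds the optimum [2]. For longer futures the channel depends on the policy. Mutual information is concave in the input law but convex in the channel, so the objective contains curvature of both signs. The convergence theorem of [1] allows general futures, but it is conditional on a summability assumption about the iterates.

In this paper, we determine when the concave part wins. The convexity that a decision contributes to the previous step can be paid for by the concavity that it contributes to its own step. The exact condition for this is a strong data processing inequality whose constant is the discount (Theorem 3.2). It yields a globally convergent iteration with no assumption on the iterates (Theorem 4.2) and a complete complexity classification of delayed futures (Theorem 5.1). The common practice of sampling a future state with the same discount as the reward lies exactly on the boundary, on the tractable side.

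## 2 Preliminaries

### 2.1 Notation

We work with a finite MDP having state space $\mathcal S$, transitions $P$, reward $r$, initial law $\rho_0$ and discount $\gamma\in(0,1)$. Each state has at most $A$ actions, where $A\ge2$. Put $R=\max r-\min r$. A policy $\pi(a_t\mid h_t)$ may depend on the history $h_t=(s_0,a_0,\dots,s_t)$. Logarithms are natural, and $H_{\rm b}$ is the binary entropy.

**Future Sequences.** Each transition emits a feature $y_t=y(s_t,a_t,s_{t+1})$ from a finite alphabet, for example the next state or the reward. An *encoder* $W$ is a Markov kernel from feature sequences to a standard Borel space. The outcome at time $t$ is
$$\mathcal F_t\sim W(y_t,y_{t+1},\dots),$$
drawn with fresh randomness. We call $W$ *continuous* if the total variation distance between its outputs on sequences sharing their first $n$ letters tends to zero uniformly as $n\to\infty$.

**Objective.** For a temperature $\eta>0$, define
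$$J(\pi)=\sum_{t\ge0}\gamma^t\Big(\mathbb E_\pi[r_t]+\eta\,I(\mathcal F_t;a_t\mid h_t)\Big),\qquad J^\star=\sup_\pi J(\pi).\tag{1}$$
For stationary policies, conditioning on $h_t$ is the same as conditioning on $s_t$, and (1) is the objective of [1]. For general policies it is that objective on the MDP whose states are histories.

Trajectory laws form a convex set, since a mixture of them is generated by the policy $\bar\pi(a\mid h)=\Pr(a_t=a\mid h_t=h)$. Concavity of $J$ always refers to this set.

## 3 Persistence and Concavity

Suppose that a feature sequence $Y$ carries a message $U$. Prepending a known letter $y$ delays the message by one step. The *persistence* $\kappa$ of $W$ is the least constant such that
$$I\big(U;W(yY)\big)\le\kappa\,I\big(U;W(Y)\big)\tag{2}$$
for all letters $y$ and all pairs $(U,Y)$ with $U$ finite-valued. We put $\kappa=\infty$ if there is no such constant. Persistence depends only on the encoder.

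A *delay* is an independent random integer $\Delta\ge0$, whose value is not separately reported. It is *geometric with ratio* $\beta\in[0,1)$ if $\Pr(\Delta=k)=(1-\beta)\beta^k$.

**Proposition 3.1.** *On an alphabet with at least three letters, persistence takes the following values.*

| Outcome $\mathcal F_t$ | $\kappa$ |
|---|---|
| $y_t$ | $0$ |
| $y_{t+\Delta}$, with $\Delta$ geometric of ratio $\beta$ | $\beta$ |
| $(y_t,\dots,y_{t+\Delta})$ or $r_t+\dots+r_{t+\Delta}$, with the same $\Delta$ | at most $\beta$ |
| The discounted return, or a window $(y_t,\dots,y_{t+m})$ with $m\ge1$ | $1$ |
| $y_{t+\Delta}$, with $\Delta$ not geometric | $\infty$ |

To *duplicate* an action is to add copies of it with the same transitions, reward and features. Copies give the agent no new control. They do let it draw a random label now and act later so as to reveal that label.

**Theorem 3.2.**

1. *If $\kappa\le\gamma$, then for every MDP and feature map, $J$ is concave and duplicating actions leaves $J^\star$ unchanged.*
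2. *If $\kappa>\gamma$ and $W$ is continuous, there is an MDP with $A=2$ in which $J$ has a local maximum that is not global. There is also an MDP in which duplicating one action strictly increases $J^\star$.*

The discounted return need not be continuous in this sense, but the proof shows that it also gives a nonconcave objective. In contrast, $r_t+\dots+r_{t+\Delta}$ with $\beta=\gamma$ is an unbiased estimate of that return and always gives a concave objective.

## 4 Hindsight Policy Iteration

The update of [1] is
$$\pi'(a\mid s)\propto\exp\Big(Q^\pi(s,a)/\eta+\mathbb E\big[\log p^\pi(a\mid s,\mathcal F)\,\big|\,s,a\big]\Big),\tag{3}$$
where $p^\pi$ is the posterior and $Q^\pi$ includes later information rewards. It ignores the effect of an action on the outcomes of earlier actions. This matters even when $J$ is concave.

**Proposition 4.1.** *Let $\mathcal F_t=s_{t+1+\Delta}$ with $\Pr(\Delta\ge1)>0$. There is a four-state MDP in which, from every positive initial policy, all subsequent iterates of (3) stay a fixed amount below the best stationary value. From some positive policies the first update strictly decreases $J$.*

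To account for this effect, we keep the posteriors of earlier actions in the return. Let $\Pi_T$ consist of the policies that play a fixed default action at each state from time $T$ onward. Given $\pi_k\in\Pi_T$, positive before time $T$, let $q^k_t(a\mid h_t,\mathcal F_t)$ be its posterior. Define
$$V_T(h_T)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t+\eta\sum_{t<T}\gamma^t\log q_t^k(a_t\mid h_t,\mathcal F_t)\,\Big|\,h_T\Big].\tag{4}$$
For $t=T-1,\dots,0$, put
$$\begin{aligned}
Q_t(h,a)&=\mathbb E_{s'}\big[V_{t+1}(h,a,s')\big],\\
V_t(h)&=\eta\gamma^t\log\sum_a\exp\frac{Q_t(h,a)}{\eta\gamma^t},\\
\pi_{k+1}(a\mid h)&=\exp\frac{Q_t(h,a)-V_t(h)}{\eta\gamma^t}.
\end{aligned}\tag{5}$$

**Theorem 4.2.** *Let $\pi_0$ be uniform before time $T$. For every encoder, $J(\pi_k)$ is nondecreasing. If $\kappa\le\gamma$, then for all $k\ge1$,*
$$J^\star-J(\pi_k)\le\frac{\eta\log A}{(1-\gamma)k}+\frac{(R+9\eta\log A)\,\gamma^{T/4}}{1-\gamma}.$$

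For $\mathcal F_t=y_{t+\Delta}$ with geometric delay, averaging over $\Delta$ turns the posterior sum in (4) into
$$(1-\beta)\sum_{u\ge0}\gamma^u\sum_{t\le\min(u,T-1)}(\beta/\gamma)^{u-t}\log q_t^k(a_t\mid h_t,y_u).$$
The inner sum is an eligibility trace with decay $\beta/\gamma$. The condition $\beta\le\gamma$ says that old entries of the trace are not amplified.

## 5 Complexity of Delayed Futures

Fix a rational discount $\gamma$ and a delay law with rational probabilities, and let $\mathcal F_t=y_{t+\Delta}$. An instance consists of a feature map and an MDP with rational data, normalized so that $|r|\le1$ and $\eta\le1$.

Call the problem *tractable* if, for every fixed $\varepsilon>0$, its optimal value can be computed within $\varepsilon\log A$ in polynomial time. Call it *hard* if this task is NP-hard for some fixed $\varepsilon>0$.

**Theorem 5.1.** *The complexity is as follows.*

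| Delay law | Stationary policies | All policies |
|---|---|---|
| $\Delta=0$ | tractable | tractable |
| Geometric, $0<\beta\le\gamma$ | hard | tractable |
| Geometric, $\beta>\gamma$ | hard | hard |
| Not geometric | hard | hard |

*Hardness holds with two decisions per trajectory and $A\le3$. In the last two rows it holds with $A=2$ and zero reward. For geometric delays it holds with $y_t=s_{t+1}$.*

The first row is essentially due to [2]. In the second row, the algorithm returns a policy and runs in time $n^{O(\log(1/\varepsilon))}$ for input length $n$ and $\varepsilon\le1/2$. The last row includes every fixed positive lag.

The proof also gives the size of the obstruction just above the threshold. Unless $\mathrm P=\mathrm{NP}$, for $A=2$ the best additive error attainable in polynomial time is $\Theta(\beta-\gamma)$ as $\beta\downarrow\gamma$.

## 6 Related Work

**Intrinsic Motivation.** Leibfried et al. [2] solve the next-state problem using the Blahut–Arimoto algorithm [3, 4]. Implicit variational intrinsic control [5] uses history-conditioned action posteriors given a final state. Kwon [6] shows that its reward is a biased measure of trajectory information under stochastic dynamics. Future-conditioned posteriors also underlie hindsight credit assignment [7]. The effective empowerment of Myers et al. [8] is the information term of (1) with $\beta=\gamma$, optimized there by a separate assistant. Ji et al. [9] study the geometry of a skill-based version. We know of no earlier concavity criterion or complexity classification for (1).

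**Concavity and Convergence.** Inequality (2) is a weighted form of the less-noisy order [10]. Its connection with concavity of a difference of mutual informations is due to van Dijk [11], with a weighted version in [12]. Our converse starts from that connection. Iteration (5) uses maximum causal entropy backups [13] and resembles the Blahut–Arimoto algorithm for directed information [14]. Once concavity is known, the $1/k$ rate follows from Arimoto's telescoping argument, an instance of relative smoothness [15]. Milosevic et al. [16] apply such an argument to active inference. Their objective depends on single-time marginals, whereas (1) depends on correlations across time.

**Time Inconsistency and Memory.** We seek the precommitment optimum in the sense of Strotz [17]. Policy iteration for equilibria of time-inconsistent MDPs is studied in [18]. The second row of Theorem 5.1 parallels the gap between perfect and imperfect recall in games [19].

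## 7 Conclusion

Comparing persistence with the discount decides whether intrinsic control is concave and whether duplicated actions can inflate its value. For delayed observations, the same comparison decides whether it has an approximation scheme, unless $\mathrm P=\mathrm{NP}$. Our algorithm needs a known finite model and works on the history tree. We leave open whether a fully polynomial scheme exists below the threshold, and whether every non-geometric delay remains hard when the feature is the full state.

## A Pseudocode of Hindsight Policy Iteration

**Input:** an MDP, an encoder, a temperature $\eta$, a depth $T$ and a number of rounds $K$.

1. Enumerate the feasible histories up to time $T$, and let $\pi_0$ be uniform before time $T$.
2. For each $h_T$ and $t<T$, compute the law of $\mathcal F_t$ given $h_T$ under the default continuation.
3. For $k=0,\dots,K-1$, compute $q^k$ by Bayes' rule, evaluate (4), and obtain $\pi_{k+1}$ from (5).
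4. Return $\pi_K$.

## B Proof of Proposition 3.1

In the first row, $W(yY)=y$ is constant.

In the second and third rows, $W(yY)$ is constant with probability $1-\beta$. Otherwise, by memorylessness, it is a function of $y$ and a sample of $W(Y)$. Revealing which case occurred can only add information, so $\kappa\le\beta$. For equality in the second row, let $U$ select between two constant sequences whose letters differ from $y$. The output then reveals the case.

In the fourth row, $W(yY)$ is a function of $y$ and $W(Y)$, so $\kappa\le1$. Two constant sequences again give equality.

For the last row, put $p_k=\Pr(\Delta=k)$. The sequence $(p_{k+1})$ is proportional to $(p_k)$ only for a geometric law. Hence $p_{i+1}p_j\ne p_{j+1}p_i$ for some $i,j$. Set $w_i=p_j$, $w_j=-p_i$, and $w_k=0$ otherwise. Then
$$|w_k|\le1,\qquad\sum_kp_kw_k=0,\qquad\sum_kp_{k+1}w_k\ne0.\tag{6}$$
Let $U$ be a fair sign. Given $U$, let the letters $Y_k\in\{\pm1\}$ be independent with means $Uw_k$. By (6), $W(Y)$ is independent of $U$ and $W(yY)$ is not. ∎

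## C Proof of Theorem 3.2

**Lemma C.1.** *Suppose that $X$ takes at most $A$ values given $Z$, and that $\Pr(F\ne F')=\delta$. Then*
$$|I(X;F\mid Z)-I(X;F'\mid Z)|\le\delta\log A+H_{\rm b}(\delta).$$

*Proof.* Let $B$ indicate the event $F\ne F'$. Then
$$H(X\mid Z,F)\le H(X\mid Z,F,B)+H_{\rm b}(\delta)\le H(X\mid Z,F',B)+\delta\log A+H_{\rm b}(\delta).$$
Drop $B$ from the last conditioning, and then exchange $F$ and $F'$. ∎

**Lemma C.2.** *Let $U_0,U_1,\dots$ be finite-valued variables, jointly distributed with a trajectory. Suppose that $U_t$ is a function of $U_{t+1}$, that $H(U_t)=O(t+1)$, and that $s_{t+1}$ is independent of $U_{t+1}$ given $(h_t,a_t)$. If $\kappa\le\gamma$, then*
$$\sum_t\gamma^tI(\mathcal F_t;a_t,U_{t+1}\mid h_t,U_t)\le\sum_t\gamma^tI(\mathcal F_t;a_t\mid h_t).\tag{7}$$

*Proof.* Put $m_t=I(\mathcal F_t;U_t\mid h_t)$. Expanding $I(\mathcal F_t;a_t,U_{t+1}\mid h_t)$ in two ways gives
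$$m_t+I(\mathcal F_t;a_t,U_{t+1}\mid h_t,U_t)=I(\mathcal F_t;a_t\mid h_t)+I(\mathcal F_t;U_{t+1}\mid h_t,a_t).$$
By the independence hypothesis,
$$I(\mathcal F_t;U_{t+1}\mid h_t,a_t)\le I(\mathcal F_t,s_{t+1};U_{t+1}\mid h_t,a_t)=I(\mathcal F_t;U_{t+1}\mid h_{t+1}).$$
Given $h_{t+1}$, the letter $y_t$ is fixed, so (2) bounds the last quantity by $\gamma m_{t+1}$. The left side of (7) minus the right side is therefore at most
$$\sum_t\gamma^t(\gamma m_{t+1}-m_t)=-m_0\le0.$$
All series converge absolutely because $H(U_t)=O(t+1)$. ∎

**Proof of part 1.** Let a coin $U$ choose between two policies before the trajectory starts, and take $U_t=U$. The left side of (7) is the average of their information terms, and the right side is the information term of their mixture. Expected reward is linear in the trajectory law, so $J$ is concave.

Next take any policy of the MDP with duplicated actions. Let $U_t$ list the copy indices used before time $t$, and let $h_t,a_t$ omit these indices. The left side of (7) is the information term of this policy. The right side is that of a policy of the original MDP with the same expected reward. Thus duplication cannot increase $J^\star$. It cannot decrease $J^\star$ either, since the copies may be ignored.

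**Proof of part 2.** Choose $y,U,Y$ with $I(U;W(yY))>\gamma I(U;W(Y))$. Replace all letters of $Y$ after the first $n$ by a fixed letter. By continuity and Lemma C.1, the strict inequality survives for large $n$. So we may assume that $Y$ lies in a finite set of eventually constant sequences. This is the only use of continuity.

For a law $\nu$ on this set, define the continuous function
$$\Gamma(\nu)=\gamma I_\nu(Y;W(Y))-I_\nu(Y;W(yY)).$$
The chain rule gives
$$\Gamma(P_Y)-\mathbb E_U\,\Gamma(P_{Y\mid U})=\gamma I(U;W(Y))-I(U;W(yY))<0.\tag{8}$$
Thus $\Gamma$ is not concave, and it falls below one of its chords. Restricting to a maximal interval on which it is below that chord gives laws $\nu_0,\nu_1$ such that
$$g(x):=\Gamma((1-x)\nu_0+x\nu_1)-(1-x)\Gamma(\nu_0)-x\Gamma(\nu_1)<0\qquad(0<x<1).$$

Build an MDP with zero reward. The first action $a\in\{0,1\}$ emits $y$ and leads to a state $u_a$. There the agent chooses $b\in\{0,1\}$. The environment then draws $Y\sim\nu_b$ and emits it, with no further choices. This needs finitely many states.

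Let $f(x)=I(b;\mathcal F_0)$ when $\Pr(b=1)=x$. The identity in (8), with $U=b$, gives $\gamma I(b;\mathcal F_1)=f(x)+g(x)$. In particular $f\ge-g>0$ on $(0,1)$, and both functions vanish at the endpoints. With $x_a=\pi(1\mid u_a)$ and $\bar x=\sum_a\pi(a)x_a$,
$$\begin{aligned}
J/\eta&=I(b;\mathcal F_0)-I(b;\mathcal F_0\mid a)+\gamma I(b;\mathcal F_1\mid a)\\
&=f(\bar x)+\sum_a\pi(a)g(x_a).
\end{aligned}$$
Hence $J^\star=\eta\max f$, and at every maximizer $b$ is a nonconstant function of $a$. Both $b=a$ and $b=1-a$ give maximizers.

By compactness, $J\le J^\star-\epsilon$ on the set $\Pr(b=a)=1/2$, for some $\epsilon>0$. Now pay a reward $\epsilon$ for choosing $b=a$, which adds $\gamma\epsilon\Pr(b=a)$ to the objective. The new maximum over $\Pr(b=a)\le1/2$ is at least $J^\star$, so it is attained where $\Pr(b=a)<1/2$. It is therefore a local maximum. Its value is at most $J^\star+\gamma\epsilon/2$, whereas the global maximum is $J^\star+\gamma\epsilon$.

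Finally, delete one of the first actions in the zero-reward MDP. The optimum becomes $\eta\max(f+g)<\eta\max f$. Duplicating the remaining action restores $\eta\max f$, because the policy can remember which copy it used. ∎

For the discounted return, the two constant sequences of Appendix B already supply a finite witness. Setting the rewards equal to the features adds a linear term, which cannot restore concavity.

## D Proof of Proposition 4.1

All rewards are zero. From $s_0$, the action *left* leads to an absorbing state $z_0$, and *right* leads to $u$. From $u$, the action $b\in\{0,1\}$ leads to the absorbing state $z_b$. At $u$ the outcome reveals $b$ and both $Q$-values vanish. So every update (3) sets $x:=\pi(1\mid u)$ to $1/2$.

Put $\alpha=\pi(\text{right}\mid s_0)$, $\beta=\Pr(\Delta\ge1)$ and $c=\beta(1-x)$. Then
$$J/\eta=H_{\rm b}(\alpha(1-c))-\alpha H_{\rm b}(c)+\gamma\alpha H_{\rm b}(x).$$
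If $\alpha\in\{0,1\}$, this is at most $\gamma\log2$, whereas $(\alpha,x)=(1/2,1)$ gives $\log2$. If $0<\alpha<1$, its derivative in $x$ at $x=1/2$ is
$$\alpha\beta\log\Big(1+\frac{1-\alpha}{\alpha c}\Big)>0.$$
Thus no policy with $x=1/2$ is optimal, and compactness gives a fixed gap. Every positive policy sufficiently close to an optimum loses value in its first update. ∎

## E Proof of Theorem 4.2

**Monotonicity.** For $\pi\in\Pi_T$, define
$$D(\pi\|\pi')=\mathbb E_\pi\sum_{t<T}\gamma^t\log\frac{\pi(a_t\mid h_t)}{\pi'(a_t\mid h_t)}\ge0,$$
$$\mathcal L_k(\pi)=\mathbb E_\pi\Big[V_T(h_T)-\eta\sum_{t<T}\gamma^t\log\pi(a_t\mid h_t)\Big].$$
Every feasible $h_T$ has positive probability under $\pi_k$, and $\mathbb E_{\pi_k}[-\log q_t^k]\le\log A$. Hence $V_T$ is finite and $\pi_{k+1}$ is positive before time $T$.

The law of $\mathcal F_t$ given $h_T$ is the same throughout $\Pi_T$. The true posterior maximizes expected log-likelihood, so $\mathcal L_k\le J$, with equality at $\pi_k$. From (5),
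$$\mathbb E_\pi[V_{t+1}-V_t]=\eta\gamma^t\,\mathbb E_\pi\log\pi_{k+1}(a_t\mid h_t).$$
Summing over $t$ yields
$$\mathcal L_k(\pi)=\mathbb E[V_0]-\eta D(\pi\|\pi_{k+1}).\tag{9}$$
It follows that $J(\pi_k)\le\mathbb E[V_0]\le J(\pi_{k+1})$.

**Rate.** Assume $\kappa\le\gamma$. Identify each $\pi\in\Pi_T$ with its law $\mu$ of $h_T$. These laws form a polytope defined by nonnegativity and linear equalities. The function $\ell=\mathcal L_k+\eta D(\cdot\|\pi_k)$ is linear in $\mu$. By Theorem 3.2, $\Phi=J-\ell$ is concave. Moreover,
$$\Phi(\mu_k)=0,\qquad\Phi\ge-\eta D(\cdot\|\pi_k).$$

Fix $\mu$. Since $\mu_k$ is positive on feasible histories, $\mu_\epsilon=\mu_k-\epsilon(\mu-\mu_k)$ lies in the polytope for small $\epsilon>0$. The function $D(\cdot\|\pi_k)$ is smooth near its minimum $\mu_k$, so $\Phi(\mu_\epsilon)\ge-O(\epsilon^2)$. Concavity gives
$$0=(1+\epsilon)\Phi(\mu_k)\ge\Phi(\mu_\epsilon)+\epsilon\Phi(\mu).$$
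Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $J\le\ell$. Together with (9), this gives
$$J(\pi)-J(\pi_{k+1})\le\eta\big(D(\pi\|\pi_k)-D(\pi\|\pi_{k+1})\big).$$
Sum over rounds, and use monotonicity and $D(\pi\|\pi_0)\le\log A/(1-\gamma)$. We obtain
$$\sup_{\Pi_T}J-J(\pi_k)\le\frac{\eta\log A}{(1-\gamma)k}.\tag{10}$$

**Truncation.** Let a fair bit select between two sequences sharing their first $n$ letters. Applying (2) $n$ times shows that the encoder output carries at most $\gamma^n\log2$ nats about the bit. By Pinsker's inequality it carries at least $d^2/2$, where $d$ is the total variation distance between the two output laws. Hence $d\le2\gamma^{n/2}$.

Take any policy $\pi$, and let $\pi'\in\Pi_T$ agree with it before time $T$. Couple their trajectories to share $h_T$. For each $t<T$, their outcomes can then be coupled to differ with probability $\delta\le2\gamma^{(T-t)/2}$. By Lemma C.1 and $H_{\rm b}(\delta)\le2\sqrt\delta$, their information terms differ by at most
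$$(\log A+2)\sqrt\delta\le4\sqrt2\,\gamma^{(T-t)/4}\log A.$$
Since $1-\gamma^{3/4}\ge\frac34(1-\gamma)$, the times $t<T$ contribute at most $8\eta\gamma^{T/4}\log A/(1-\gamma)$ to $J(\pi)-J(\pi')$. Later times contribute at most $\gamma^T(R+\eta\log A)/(1-\gamma)$. Adding these bounds to (10) proves the theorem. ∎

## F Proof of Theorem 5.1

### F.1 Tractable Cases

If $\Delta=0$, the information reward depends only on the current state and action distribution. This is an ordinary discounted control problem whose controls are distributions. It has a stationary optimum, which value iteration approximates by solving a concave maximization at each state, as in [2].

For a geometric delay with $\beta\le\gamma$, apply Theorem 4.2 with $T=O(\log(1/\varepsilon))$ and $K=O(1/\varepsilon)$. There are at most $(|\mathcal S|A)^{T+1}$ histories. The laws of $\mathcal F_t$ given $h_T$ come from a rational linear system for the default policy. One further round supplies the value estimate $\mathbb E[V_0]\in[J(\pi_K),J^\star]$.

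To control precision, store the logarithms of the action probabilities. Each required $\log q_t^k$ is a difference of two log-sum-exp expressions. Their arguments are sums of at most $T$ stored values and a constant. Log-sum-exp is nonexpansive in the maximum norm, so one round is Lipschitz with constant at most $4T^2\gamma^{-T}$. Polynomially many bits in $n$, $K$ and $T$ therefore suffice.

### F.2 Hardness for All Policies

Let $\mathrm{mc}(G)$ be the largest fraction of edges cut in a loopless multigraph $G$. Håstad [20] proves that approximating the maximum cut value within any constant factor better than $16/17$ is NP-hard. Since $\mathrm{mc}(G)\ge1/2$, estimating it within $1/100$ is NP-hard.

Suppose that $G$ has $m$ edges and no isolated vertices, and orient its edges arbitrarily. Draw a uniform edge $e$ and a uniform endpoint $v$ of it. Let $\chi=1$ if $v$ is the head of $e$, and $\chi=-1$ otherwise.

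**Lemma F.1.** *Let $a,N$ be signs, independent of each other and of $(e,v)$, with $\mathbb EN=\zeta\ne0$. Draw a sign $b$ from a kernel $\pi(b\mid a,v)$. Put*
$$I_V=I(a;Nb\mid v),\qquad I_E=I(a;N\chi b\mid e),\qquad C=\log2-H_{\rm b}\big(\tfrac{1+\zeta}2\big)>0.$$
*The maximum of $2I_V+I_E$ over the law of $a$ and the kernel is $C(2+\mathrm{mc}(G))$. It is attained with $a$ uniform and $b=\sigma_va$ for suitable signs $\sigma_v$.*

*Proof.* Fix the law of $a$. Then $C'=I(a;Na)\le C$, with equality for uniform $a$. Both $I_V$ and $I_E$ are convex in the kernel, so we may take the kernel to be deterministic. At each vertex, $b$ is then $a$, $-a$ or a constant.

Given an edge, the channel from $a$ to $N\chi b$ is an equal mixture of two channels, each carrying at most $C'$. Its information therefore lies in $[0,C']$. Changing a constant vertex $v$ to $b=a$ raises $2I_V$ by $C'\deg(v)/m$ and lowers $I_E$ by at most that amount. So we may assume $b=\sigma_va$ everywhere, which gives $I_V=C'$.

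The two endpoints of an edge have the same value of $\chi\sigma_v$ exactly when $\sigma$ cuts that edge. A cut edge thus carries information $C'$, and an uncut edge carries none. ∎

Construct an MDP with zero reward and $\eta=1$. The first action $a\in\{\pm1\}$ leads to the state $(a,v)$, with $v$ distributed as above. The second action is $b\in\{\pm1\}$. The environment then draws $e$ from its conditional law given $v$, and sets
$$(\theta,c)=\begin{cases}(v,b)&\text{with probability }1-\delta,\\(e,\chi b)&\text{with probability }\delta.\end{cases}$$
There are no further choices. Each decision state determines its history, so stationary and general policies have the same optimum.

**Geometric delay with $\beta>\gamma$.** Make $(\theta,c)$ an absorbing state, use $y_t=s_{t+1}$, and take $\delta=(\beta-\gamma)/(3\beta)$. With $N=1$,
$$J=(1-\beta)H(a)+\beta\big((1-\delta)I_V+\delta I_E\big)+\gamma H(b\mid a,v).$$
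Substituting $H(b\mid a,v)=H(b\mid v)-I_V$ gives
$$J=(1-\beta)H(a)+\gamma H(b\mid v)+\frac{\beta-\gamma}3(2I_V+I_E).$$
The optimizer in Lemma F.1 also maximizes both entropies. Hence
$$J^\star=\Big(1-\beta+\gamma+\frac{\beta-\gamma}3\big(2+\mathrm{mc}(G)\big)\Big)\log2,$$
and achieving additive error $(\beta-\gamma)\log2/300$ is NP-hard.

For the matching upper bound, replace $\gamma^t$ by $\beta^t$ in the information terms of (1). This changes $J$ by at most
$$\frac{(\beta-\gamma)\,\eta\log A}{(1-\beta)(1-\gamma)}.$$
The modified problem is tractable by the preceding proofs with discount $\beta$, since they use the reward only through its linearity and a tail bound.

**Non-geometric delay.** Take $\delta=1/3$ and the weights $w_k$ of (6). The first transition emits a blank letter. After drawing $(\theta,c)$, the environment emits $y_{1+k}=(\theta,\xi_k)$, where the $\xi_k$ are independent signs with means $cw_k$. Only two weights are nonzero, so $O(m)$ states suffice.

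By (6), the sign in $\mathcal F_1$ is unbiased given $(a,v,b,\theta)$. The second action therefore earns no information. The outcome $\mathcal F_0$ is blank with probability $p_0$. Otherwise it is $(\theta,Nc)$, for an independent sign $N$ with mean
$$\zeta=\frac{\sum_kp_{k+1}w_k}{1-p_0}\ne0.$$
Thus $J=(1-p_0)(2I_V+I_E)/3$. By Lemma F.1, $J^\star$ is a fixed positive multiple of $2+\mathrm{mc}(G)$, which proves hardness.

### F.3 Hardness for Stationary Policies

Let the delay be geometric with $0<\beta<1$, and use $y_t=s_{t+1}$ and $\eta=1$. The initial state is a uniform pair $(e,c)$ of an edge and a sign. It offers three actions:

- *Exit* has reward zero and leads, through one intermediate state, to the absorbing state $z=-c$.
- Each endpoint $v$ of $e$ is an action with reward $-M$, leading to the state $v$.

At $v$, the agent chooses a sign $b$ and enters the absorbing state $z=b$. All other rewards are zero. Write $a$ for the first action and $\alpha=\Pr(a\ne\text{exit})$. The value from $(e,c)$ is
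$$J_{e,c}=-M\alpha+(1-\beta)H(a)+\beta I(a;z)+\gamma H(z\mid a).\tag{11}$$
We show that the stationary optimum satisfies
$$e^MJ^\star_{\rm stat}=2^{-\beta}+(1-2^{-\beta})\,\mathrm{mc}(G)+o(1)\tag{12}$$
as $M\to\infty$, uniformly in $G$.

Given signs $\sigma_v$, let $j=j(e,c)$ count the endpoints of $e$ with $\sigma_v=c$. The average of $j^{1-\beta}$ over $c$ is $1$ for a cut edge and $2^{-\beta}$ for an uncut edge. It therefore suffices to compare $e^MJ_{e,c}$ with $j^{1-\beta}$.

**Lower bound.** Play $b=\sigma_v$. If $j=0$, exit. Otherwise split probability $\alpha$ equally among the $j$ matching endpoints. Then (11) equals
$$H_{\rm b}(\alpha)+\alpha\big((1-\beta)\log j-M\big).$$
Its maximum over $\alpha$ is $\log(1+e^{-M}j^{1-\beta})=e^{-M}(j^{1-\beta}+o(1))$.

**Upper bound.** Given any stationary policy, let $\sigma_v$ be a most likely action at $v$. Fix $(e,c)$ and a real number $\lambda$, and put
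$$x_v=\pi(c\mid v),\qquad\psi(x)=H_{\rm b}(x)-\beta(M-\lambda)(1-x).$$
We have $\beta I(a;z)+\gamma H(z\mid a)\le\beta H(z)+H(z\mid a)$ and $\Pr(z=c)=\sum_{v\in e}\Pr(a=v)x_v$. Regrouping (11) gives
$$\begin{aligned}
J_{e,c}\le{}&\beta\big[H(z)-(M-\lambda)\Pr(z=c)\big]\\
&+(1-\beta)\Big[H(a)+\sum_{v\in e}\Pr(a=v)\Big(-M+\frac{\psi(x_v)-\beta\lambda}{1-\beta}\Big)\Big].
\end{aligned}$$
Apply Gibbs' inequality $H(p)+\sum_ip_iu_i\le\log\sum_ie^{u_i}$ to each bracket, and then $\log(1+u)\le u$. This yields
$$e^MJ_{e,c}\le\beta e^\lambda+(1-\beta)e^{-\beta\lambda/(1-\beta)}\sum_{v\in e}e^{\psi(x_v)/(1-\beta)}.$$

Keep $\lambda$ fixed and let $M\to\infty$. For every $x$ we have $\psi(x)\le\log(1+e^{-\beta(M-\lambda)})=o(1)$. If $\sigma_v\ne c$, then $x_v\le1/2$, so $\psi(x_v)\le\log2-\beta(M-\lambda)/2\to-\infty$. Consequently,
$$e^MJ_{e,c}\le\beta e^\lambda+(1-\beta)e^{-\beta\lambda/(1-\beta)}j+o(1).$$
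For $j\ge1$, choose $\lambda=(1-\beta)\log j$. For $j=0$, choose $\lambda$ arbitrarily negative. In both cases $e^MJ_{e,c}\le j^{1-\beta}+o(1)$, uniformly in the policy and the graph. This proves (12).

Fix an integer $M$ for which the error in (12) is below $(1-2^{-\beta})/200$. An estimate of $J^\star_{\rm stat}$ within $e^{-M}(1-2^{-\beta})/200$ then gives $\mathrm{mc}(G)$ within $1/100$. Dividing the rewards and the temperature by the constant $M$ meets the normalization of Section 5. ∎
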